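# Proper Learning with Missing Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rostamizadeh, Agarwal and Bartlett proposed to learn a linear predictor jointly with an imputation matrix of Frobenius norm at most $\gamma$. Their convex relaxation predicts with a larger class and does not return such a pair. We determine, up to logarithmic factors, the price of returning one. With $d$ features, a deterministic polynomial-time algorithm matches the global optimum of the non-convex problem, using a matrix of norm $O(\sqrt{d\log d})\,\gamma$. With norm $d^{1/2-\eta}\gamma$, for any fixed $\eta>0$, it is NP-hard to explain more than a $1/d$ fraction of the label variance. This holds even when a perfect fit exists, the corruption is independent of the data, and no example misses more than two features.

## 1 Introduction

A common way to predict from an incomplete record is to fill in the gaps and apply a model built for complete records. The completed records can then be inspected and reused, and a single weight vector serves every pattern of missing features. These benefits depend on the imputation rule having moderate size. A rule with enormous coefficients produces values on the wrong scale and magnifies any noise in the observed features.

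Rostamizadeh, Agarwal and Bartlett [16] formulate this approach as ridge regression over a weight vector $w$ and an imputation matrix $M$ with $\|M\|_F\le\gamma$. The problem is not convex, so they solve a semidefinite relaxation, Imputed Ridge Regression (IRR). They point out the difficulty of recovering a good pair $(w,M)$ from the relaxed solution, and avoid it by predicting with the relaxed solution itself. Their learner is therefore *improper*.

This paper asks how well the original problem can be solved. We let the algorithm exceed the norm budget by a factor $C$, called the *inflation*, and find a threshold at $C\approx\sqrt d$.

* With inflation $O(\sqrt{d\log d})$, the optimal objective value can be matched to any accuracy in polynomial time, on every sample.
* With inflation $d^{1/2-\eta}$, it is NP-hard to do noticeably better than predicting zero. The Exponential Time Hypothesis (ETH) also rules out inflation $\sqrt{d/\log^{1+\eta}d}$.

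Later work on missing features has continued to use improper classes or heuristics. Hazan, Livni and Mansour [9] give an improper learner for low-rank data. Bertsimas, Delarue and Pauphilet [5] recover imputation constants from a linear model by dividing by its weights, without a bound on the result, and use alternating minimization for other models. We know of no earlier hardness result or approximation guarantee for the norm-constrained problem. The problem is a sum-of-ratios program, and such programs are NP-hard in general [7]. Separations between proper and improper learning go back to Pitt and Valiant [15].

The closest mathematical work concerns the strong polarization inequality: for unit vectors $u_1,\dots,u_d$, some unit vector $g$ has $\sum_k\langle u_k,g\rangle^{-2}\le d^2$. It was conjectured by Ball and Frenkel. Martínez and Ortega-Moreno [13] recently proved it by averaging over a set of up to $2^d$ critical points; see [2, 8] for extensions and another proof. We need a polynomial-time version in which the numerators also vary with $g$, and we prove one with a logarithmic loss.

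Section 2 gives the setting, Section 3 the lower bound and Section 4 the algorithm. Complete proofs are in the appendix.

## 2 The Setting

An example consists of an instance $x\in\mathbb R^d$, a label $y$, and a corruption vector $z\in\{0,1\}^d$ whose zeros mark the missing features. The learner sees $z$, $y$ and $x'=x\circ z$. We write $\bar z=\mathbf 1-z$ and assume $\|x\|\le1$ and $|y|\le1$.

### 2.1 Imputation-based hypotheses

Let $M_k$ be the $k$-th column of $M\in\mathbb R^{d\times d}$. A missing feature $k$ is replaced by $\langle M_k,x'\rangle$, so the pair $(w,M)$ predicts
$$h_{w,M}(x',z)=\langle w,x'\rangle+\sum_{k=1}^d\bar z_k\,w_k\langle M_k,x'\rangle .$$
The *error* of a pair is its mean squared error on a sample of $T$ examples. For $\lambda,\gamma>0$, the problem of [16] is
$$\mathrm{OPT}(\gamma)=\min_{w,\ \|M\|_F\le\gamma}L(w,M),\qquad L(w,M)=\lambda\|w\|^2+\frac1T\sum_{i=1}^T\big(y_i-h_{w,M}(x_i',z_i)\big)^2. \tag{1}$$
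We have absorbed a factor $1/2$ into $\lambda$. Comparison with $w=0$ shows that $\mathrm{OPT}(\gamma)\le1$ and that every minimizer has $\|w\|\le\lambda^{-1/2}$.

An algorithm has **inflation** $C=C(d)$ if, given any sample and any $\lambda,\gamma>0$ and $\epsilon\in(0,1]$, it returns a pair with
$$\|M\|_F\le C\gamma\qquad\text{and}\qquad L(w,M)\le\mathrm{OPT}(\gamma)+\epsilon .$$

### 2.2 The source of non-convexity

Put $v_k=w_kM_k/\gamma$ and $\xi=(w,v_1,\dots,v_d)$. Predictions are linear in $\xi$, so $L$ becomes a nonnegative convex quadratic $F(\xi)$. With the convention $0/0=0$,
$$\mathrm{OPT}(C\gamma)=\min\{F(\xi):\Phi(\xi)\le C^2\},\qquad \Phi(\xi)=\sum_{k=1}^d\frac{\|v_k\|^2}{w_k^2}. \tag{2}$$
The difficulty lies in the poles of $\Phi$ on the hyperplanes $w_k=0$. The constraint is unchanged when $w$ is negated, so its convex hull contains points with $w=0$ and $v\ne0$, which correspond to no pair. IRR admits such points too, and as a result its value cannot be matched with any inflation depending only on $d$.

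**Proposition 1.** *There is a sample with $d=2$ and $T=3$ on which IRR with $\gamma=1$ has value at most $\lambda$, while $\mathrm{OPT}(C)\ge 1/(3C^2+6)$ for all $C$ and $\lambda$.*

Our algorithm will therefore compare itself directly with the optimum of (1).

## 3 Lower Bound on the Inflation

Call a sample *benign* if $T\le4d^2$, no example misses more than two features, and under the uniform distribution on the sample:

* $z$ is independent of $(x,y)$;
* $x$ and $y$ have mean zero, and $y$ has variance $1/2$.

Thus the features are missing completely at random, and predicting zero has error $1/2$.

**Theorem 1.** *Fix $\eta\in(0,1/2)$.*

*(a) It is NP-hard to distinguish between the following two kinds of benign sample.*

* *Some pair with $\|M\|_F\le1$ and $\|w\|\le d^7$ has error $0$.*
* *Every pair with $\|M\|_F\le d^{1/2-\eta}$, whatever the size of $w$, has error at least $\frac12(1-\frac1d)$.*

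*(b) Under ETH, no polynomial-time algorithm has inflation $\sqrt{d/\log^{1+\eta}d}$, even on benign samples with $\gamma=1$, $\lambda=d^{-15}$ and $\epsilon=1/4$.*

The reduction stores a Boolean variable in the ratio $w_i/w_0$. It adds many features whose weights are forced to be linear combinations of $w_0$ and $w_i$. Their poles form a dense fan of lines in the $(w_0,w_i)$ plane, with openings only around the ratios $\pm1$. A point outside the openings is close to some pole and needs a large imputation coefficient. Evenly spaced lines in a plane are a known extremal example for polarization [13] and for semidefinite relaxations [12]. Here we cut openings in the fan to encode a formula. A second gadget makes the corruption independent of the data.

### 3.1 Consequences for batch and online learning

**Corollary 2.** *Assume $\mathrm{NP}\ne\mathrm{RP}$ and fix $\eta\in(0,1/2)$. Consider data labelled without error by a pair with $\|M\|_F\le1$ and $\|w\|\le d^7$, and learners that use only pairs with $\|M\|_F\le d^{1/2-\eta}$.*

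*(a) No batch learner running in time $\mathrm{poly}(d)$ can guarantee, with probability $2/3$, an expected loss below $(1-\frac1d)\mathbb E y^2$.*

*(b) No polynomial-time online learner has expected regret $\mathrm{poly}(d)\,T^{1-c}$ for a constant $c>0$.*

The same data are easy to learn improperly. The hypothesis $h_{w,M}$ is a linear corruption-dependent hypothesis in the sense of [16], with feature map $\psi(z)=(1,\bar z)$ and a parameter matrix of polynomial norm. The mirror descent algorithm of that paper therefore has regret $\mathrm{poly}(d)\sqrt T$.

### 3.2 The role of the regularization parameter

The hard instances have polynomially large weights, and this is necessary. By Cauchy–Schwarz, the optimum of (1) satisfies the convex constraint $\sum_k\|v_k\|\le\lambda^{-1/2}$. Minimize $F$ under this constraint, and then raise each $|w_k|$ to at least $s\|v_k\|^{1/2}$. This moves $w$ by at most $s\lambda^{-1/4}$ and gives $\Phi\le s^{-2}\lambda^{-1/2}$. Constant inflation therefore suffices when $\lambda$ and $\epsilon$ are constants. This bound grows without limit as $\lambda$ or $\epsilon$ tends to zero. The inflation in the next section depends on neither.

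## 4 Proper Imputation Algorithm

The algorithm has two stages. The first finds an ellipsoid on which $F$ is nearly optimal, and on which the numerators of $\Phi$ are small compared with the *largest* values of the denominators. The second finds a point of the ellipsoid that stays away from all the poles at once. Running times count arithmetic operations, comparisons and square roots.

### 4.1 Localizing the weights

Suppose we know bounds $|w_k^*|\le\omega_k$ on an optimal solution. That solution then satisfies the convex constraint $\sum_k\|v_k\|^2/\omega_k^2\le1$. Together with near-optimality of $F$, this constraint may imply better bounds $\omega_k$, which in turn strengthen the constraint. We repeat until no bound can be halved. This is a form of bound tightening, a standard device in global optimization [17].

**Proposition 2.** *Given $\ell\in[0,2]$ and $\epsilon\in(0,1]$, a deterministic algorithm either reports failure or returns a full-dimensional ellipsoid $E$ such that, with $\mu_k=\max_{\xi\in E}|w_k|$,*
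$$F(\xi)\le\ell\quad\text{and}\quad\sum_{k=1}^d\frac{\|v_k\|^2}{\mu_k^2}\le24^2\qquad\text{for all }\xi\in E .$$
*It does not fail if $\ell\ge\mathrm{OPT}(\gamma)+\epsilon$. Its running time is polynomial in $d$, $T$, $|\log\lambda|$, $|\log\gamma|$ and $\log(1/\epsilon)$.*

### 4.2 Avoiding the poles

Different denominators may attain their maxima at very different points of $E$. The next theorem bounds the cost of using a single point.

**Theorem 3.** *Let $w_1,\dots,w_d:\mathbb R^n\to\mathbb R$ and $v_1,\dots,v_d:\mathbb R^n\to\mathbb R^p$ be affine maps with*
$$\max_{\|g\|\le1}|w_k(g)|=1\ \text{ for each }k,\qquad \max_{\|g\|\le1}\sum_k\|v_k(g)\|^2\le1 .$$
*A deterministic algorithm finds, in time $\mathrm{poly}(n,p,d)$, a point $g$ with $\|g\|\le1$ at which no $w_k$ vanishes and*
$$\sum_{k=1}^d\frac{\|v_k(g)\|^2}{w_k(g)^2}=O(d\log 2d).$$

The algorithm is a local search. It maximizes a potential that is convex apart from a quadratic penalty, and that has a crease along each hyperplane $w_k=0$. The sharpness of the crease grows with the numerator $\|v_k(g)\|$. Near a sharp crease, or near many creases at once, one of two opposite steps must increase the potential. A local maximum is therefore far from the poles that matter.

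Steps normal to a single hyperplane play the role of the sign flips in Bang's lemma [3]. We also use steps that move all the $w_k$ together. Their shape comes from the semidefinite relaxation for products of linear forms [19]; a related reweighting appears in [11].

The factor $d$ is necessary, as $w_k(g)=v_k(g)=g_k$ shows. Taking $w_k(g)=\langle u_k,g\rangle$ and $v_k(g)=g/\sqrt d$, and normalizing the output, gives a polynomial-time form of strong polarization with bound $O(d^2\log 2d)$.

### 4.3 Theoretical guarantee

Combining the two stages with a binary search over $\ell$ gives the main algorithmic result.

**Theorem 4.** *Problem (1) has a deterministic algorithm with inflation $O(\sqrt{d\log 2d})$. Its running time is polynomial in $d$, $T$, $|\log\lambda|$, $|\log\gamma|$ and $\log(1/\epsilon)$.*

No assumption is made on the corruption or on the conditioning of the data. On the perfectly fitted samples of Theorem 1, the algorithm reaches arbitrarily small error. With a slightly smaller power of $d$ in the budget, almost no improvement over predicting zero can be guaranteed.

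## 5 Conclusion

Returning an actual imputation matrix in the framework of [16] costs a factor of about $\sqrt d$ in its norm. Under ETH, the best inflation achievable in polynomial time lies between $\sqrt{d/\log^{1+\eta}d}$ and $O(\sqrt{d\log d})$. We have not closed this logarithmic gap or optimized the constants, which are large. The algorithm relies on the squared loss, and the threshold for the hinge loss remains open.

## A Proof of Proposition 1

In the normalization (1), IRR minimizes $\lambda y^\top(K_{MN}+\lambda TI)^{-1}y$ subject to $\|M\|_F\le\gamma$, $\sum_k\|N_k\|_F^2\le\gamma^4$ and $K_{MN}\succeq0$. For $M=0$, its kernel matrix is
$$[K_{0N}]_{ij}=\langle x_i',x_j'\rangle+\sum_k[\bar z_i]_k[\bar z_j]_k\,x_i'^\top N_kx_j' .$$
Take three examples: $e_1$ fully observed with label $0$; $e_1$ with feature 2 missing and label $1$; and $e_2$ fully observed with label $0$. The choice $M=0$, $N_1=0$, $N_2=e_1e_1^\top$ is feasible and gives
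$$K=\begin{pmatrix}1&1&0\\1&2&0\\0&0&1\end{pmatrix},\qquad y^\top K^{-1}y=1 .$$
So IRR has value at most $\lambda$.

Any pair has error $\frac13(w_1^2+w_2^2+r^2)$, where $r=1-w_1-M_{12}w_2$. By Cauchy–Schwarz,
$$1=(w_1+M_{12}w_2+r)^2\le(2+M_{12}^2)(w_1^2+w_2^2+r^2).$$
This gives the bound on $\mathrm{OPT}(C)$. ∎

## B Proof of Theorem 1 and Corollary 2

We reduce from 1-in-3-SAT, which is NP-complete [18]. Each clause has three literals and is satisfied when exactly one of them is true. Fix a formula with $N$ variables and at most $N$ clauses, adding unused variables if necessary. Fix an integer $C\ge1$, and put
$$m=32NC^2,\qquad S=128NC .$$

### B.1 Construction

**Basic features.** There are features $\star,0,1,\dots,N$. For each variable $i$ there are also features called the *posts of $i$*. They are indexed by $k=(a,b,\beta)$, where
$$(a,b)\in\{(0,i),(i,0)\},\qquad \beta\in\tfrac1{4m}\mathbb Z\cap[-\tfrac34,\tfrac34].$$
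The number of posts is $P=2N(6m+1)$, so $384N^2C^2\le P\le448N^2C^2$.

**Tests and probes.** The *tests* are the following vectors:

* $e_\star-e_0$;
* $e_0\pm e_i\pm e_j\pm e_l$ for each clause on variables $i,j,l$, with a minus sign for each negated literal;
* $e_k-S(e_b-\beta e_a)$ for each post $k=(a,b,\beta)$.

The *probes* are $e_0,\dots,e_N$. Every test and probe has norm at most $2S$.

**Helper features.** Each test or probe $r$ gets a new feature $h(r)$. The total number of features satisfies $2P\le d\le2P+3N+4$. Hence, with $\Gamma=C\sqrt N$,
$$768N^2C^2\le d\le1000N^2C^2,\qquad \Gamma S\le d/6 . \tag{3}$$
Put $H=8d$ and $W=2d^4$.

**Rows.** For each test or probe $r$, take the instance $r+He_{h(r)}$ with label $0$. Add equally many copies of the instance $e_\star/W$ with label $1$.

**Patterns.** The sets of missing features are:

* the empty set;
* $\{h(r)\}$ for each test $r$;
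* $\{k,h(e_a)\}$ for each post $k=(a,b,\beta)$.

The sample contains every combination of a row and a pattern, so $z$ is independent of $(x,y)$. There are at most $2d$ rows and $d$ patterns.

We analyze this sample as it stands. To make it benign, divide all instances by $9d$ and add $(-x,z,-y)$ for each example $(x,z,y)$. The pair $(9dw,M)$ has the same error on the new sample as $(w,M)$ has on the old one.

### B.2 Satisfiable formulas

Given a satisfying assignment, set $w_\star=w_0=W$. Set $w_i=W$ if variable $i$ is true and $w_i=-W$ otherwise. For each post set $w_k=S(w_b-\beta w_a)$, so that $|w_k|\ge SW/4$. Then $\langle w,r\rangle=0$ for every test $r$.

Set $w_{h(r)}=-\langle w,r\rangle/H$ for every test or probe. All fully observed rows are now predicted exactly. Helpers of tests have weight zero, so the patterns $\{h(r)\}$ also cause no error.

Only the columns of $M$ indexed by posts are nonzero. For $k=(a,b,\beta)$, put
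$$M_{ak}=-\frac{w_a}{w_k},\qquad M_{h(r),k}=\frac{r_k-M_{ak}r_a}{H}\quad\text{for each test }r,$$
and let all other entries of the column be zero. Consider the pattern $\{k,h(e_a)\}$.

* On the row of the probe $e_a$, the prediction is $w_a+w_kM_{ak}=0$.
* On the row of a test $r$, feature $k$ is imputed as $r_k$ and feature $h(e_a)$ as $0$. Both are the true values.
* On every other row, both missing features equal zero and are imputed as zero.

So the error is zero.

We have $|M_{ak}|\le4/S$. Since $|r_k|\le1$ and $|r_a|\le S$, we also have $|M_{h(r),k}|\le5/H$. Therefore
$$\|M\|_F^2\le P\Big(\frac{16}{S^2}+\frac{25d}{H^2}\Big)\le\frac12+\frac{25}{64}<1 .$$
All weights have magnitude at most $2SW\le dW/3$. After rescaling, $\|w\|\le6d^{6.5}\le d^7$.

### B.3 Decoding a pair

**Lemma 1.** *Let $q\in\{1,\dots,N\}$, and let $(w,M)$ be any pair with $\|M\|_F\le C\sqrt q$. One can mark at most $q-1$ variables so that at least one of the following holds.*

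1. *Some assignment satisfies every clause that has no marked variable.*
2. *The error of $(w,M)$ is at least $\frac12\big(1-\frac1d-\frac{q-1}N\big)$.*

**Proof.** Mark a variable if one of its posts $k=(a,b,\beta)$ has $|M_{ak}|>C$. Fewer than $q$ variables are marked, and every column of $M$ has norm at most $\Gamma$. We may assume that the error is below $1/2$. There are at most $2d^2$ examples, so every residual has magnitude at most $d$.

*Tests.* Let $r$ be a test and $h=h(r)$. Its row, under the patterns $\emptyset$ and $\{h\}$, gives
$$|\langle w,r\rangle+Hw_h|\le d,\qquad|\langle w,r\rangle+\langle M_h,r\rangle w_h|\le d .$$
By (3), $|\langle M_h,r\rangle|\le2\Gamma S\le H/2$. Subtracting the two expressions bounds $|w_h|$ by $4d/H$, and so
$$|w_{h(r)}|\le\tfrac12,\qquad|\langle w,r\rangle|\le3d . \tag{4}$$

*Probes.* Let $h=h(e_a)$. The fully observed row of $e_a$ gives
$$|w_{h(e_a)}|\le(|w_a|+d)/H . \tag{5}$$
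Let $k=(a,b,\beta)$ be a post of an unmarked variable. The same row under the pattern $\{k,h\}$ gives $|w_a+w_kM_{ak}+w_hM_{ah}|\le d$. Using (5) and $\Gamma/H\le1/4$, we obtain
$$\tfrac34|w_a|\le C|w_k|+2d . \tag{6}$$

Suppose that $|w_b|\le\frac34|w_a|$. Then some admissible $\beta$ has $|w_b-\beta w_a|\le|w_a|/(8m)$. For the corresponding post, (4) gives
$$|w_k|\le\frac{S|w_a|}{8m}+3d=\frac{|w_a|}{2C}+3d .$$
Substituting in (6) gives $|w_a|\le20Cd$. We have shown, for every unmarked $i$ and $(a,b)\in\{(0,i),(i,0)\}$, that
$$|w_a|\le20Cd\qquad\text{or}\qquad|w_b|>\tfrac34|w_a| . \tag{7}$$

*Case 1: $|w_0|>20Cd$.* By (7), every unmarked $i$ has $\frac34<|w_i/w_0|<\frac43$. So $w_i/w_0$ is within $1/3$ of its sign $s_i$. For a clause with no marked variable, (4) gives
$$|1\pm s_i\pm s_j\pm s_l|\le1+3d/|w_0|<2 .$$
The left side is an even integer, so it is zero. Hence exactly one literal is true under the assignment $s$, and the first alternative holds.

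*Case 2: $|w_0|\le20Cd$.* By (7), every unmarked $i$ has $|w_i|\le27Cd$. By (3) and (4), each of its posts has
$$|w_k|\le\tfrac74S\cdot27Cd+3d\le9d^2 .$$
By (4) and (5), the bound $9d^2$ also holds for the weights of $\star$, of all helpers of tests, and of the helpers of $e_0$ and $e_i$.

Consider any pattern that contains no post of a marked variable. Under this pattern, the prediction on $e_\star/W$ has magnitude at most
$$9d^2(1+2\Gamma)/W\le d^3/W=1/(2d).$$
All variables have equally many posts, so these patterns make up at least a fraction $1-(q-1)/N$ of all patterns. Half of the rows have label $1$. The error is therefore at least $\frac12(1-\frac{q-1}N)(1-\frac1{2d})^2$, which gives the second alternative. ∎

### B.4 Choice of parameters

**Part (a).** Assume $N\ge32$, and take $C=N^{\lceil1/\eta\rceil}$ and $q=1$. The construction takes polynomial time. By (3), $\sqrt d\le32NC$ and $d^\eta\ge N^2$, so $d^{1/2-\eta}\le C$. No variable is marked, and the claim follows from Section B.2 and Lemma 1.

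**Part (b).** Under ETH, 3-SAT with $n$ variables and clauses in total cannot be decided in time $2^{o(n)}$ [10]. We use the quasi-linear PCP theorem [6], followed by the standard linear-size reductions to bounded occurrence [14] and to 1-in-3-SAT. Together they map such an instance, in polynomial time, to a 1-in-3-SAT formula with $N\le n\,\mathrm{polylog}\,n$ variables and at most $N$ clauses, with these properties:

* every variable occurs in $O(1)$ clauses;
* if the original instance is satisfiable, so is the formula;
* otherwise, every assignment violates $\Omega(N)$ clauses.

Take $q=\lceil\kappa N\rceil$ for a constant $\kappa\in(0,0.1]$, small enough that the first alternative of Lemma 1 is impossible in the unsatisfiable case. In that case $\mathrm{OPT}(C\sqrt q)\ge0.4$. In the satisfiable case, $\mathrm{OPT}(1)\le\lambda d^{14}=1/d$.

Let $C=2^{\lceil N^{1/(1+\eta/2)}\rceil}$. By (3),
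$$\frac d{\log^{1+\eta}d}\le\frac{1000N^2C^2}{\log^{1+\eta}C}=o(NC^2),$$
which is at most $qC^2$ for large $N$. An algorithm with the stated inflation and $\epsilon=1/4$ would thus separate the two cases in time $\mathrm{poly}(d)=2^{o(n)}$. ∎

### B.5 Proof of Corollary 2

Run the learner on independent draws from the sample in Theorem 1(a), and evaluate each pair it produces on the whole sample. Accept if some pair with $\|M\|_F\le d^{1/2-\eta}$ has error below $\frac12(1-\frac1d)$. An unsatisfiable formula is never accepted.

For a satisfiable formula, the batch learner leads to acceptance with probability at least $2/3$. For the online learner, the comparator has zero loss. The expected average error of its first $T$ pairs is therefore at most $\mathrm{poly}(d)\,T^{-c}$, which is below $1/12$ for polynomially large $T$. By Markov's inequality, one of these pairs has error at most $1/4$ with probability at least $2/3$. In either case 1-in-3-SAT would lie in RP. ∎

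## C Proof of Proposition 2

Start with $\omega_k=\lambda^{-1/2}$ for all $k$, and repeat the following steps.

1. Let $\nu(\xi)=(\sum_k\|v_k\|^2/\omega_k^2)^{1/2}$. By convex programming, find a point $c$ with $\nu(c)\le1$ and $F(c)\le\min_{\nu\le1}F+\epsilon/8$.
2. Put $\Delta=\ell-F(c)$. If $\Delta<\epsilon/2$, report failure.
3. Write $F(c+\delta)=F(c)+G(\delta)+Q(\delta)$, where $G$ is linear and $Q$ is a positive semidefinite quadratic form. Define
$$|\delta|_c^2=\frac{G(\delta)^2}{\Delta^2}+\frac{Q(\delta)}\Delta+\nu(\delta)^2,\qquad E=\{c+\delta:|\delta|_c\le\tfrac12\}.$$
4. Compute $\mu_k=\max_E|w_k|$. If $\omega_k\le16\mu_k$ for all $k$, return $E$. Otherwise halve one $\omega_k$ that exceeds $16\mu_k$.

The form $|\cdot|_c^2$ is positive definite, because $Q$ includes $\lambda\|w\|^2$ and $\nu$ is a norm on the remaining coordinates. So $E$ is a full-dimensional ellipsoid, and each $\mu_k$ can be computed by solving a linear system.

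**The output.** On $E$ we have $F\le F(c)+\Delta/2+\Delta/4\le\ell$ and $\nu\le3/2$. When $E$ is returned, $\sum_k\|v_k\|^2/\mu_k^2\le16^2\nu^2\le24^2$ throughout $E$.

**Termination.** Let $\delta$ be the unit vector in the coordinate $w_k$. Then $\nu(\delta)=0$ and $Q(\delta)\le1+\lambda$. Since $F$ is nonnegative on the line through $c$ in direction $\delta$, we have $G(\delta)^2\le4F(c)Q(\delta)\le8(1+\lambda)$. With $\Delta\ge\epsilon/2$, this gives $|\delta|_c^2\le36(1+\lambda)/\epsilon^2$, and hence
$$\mu_k\ge\frac{\epsilon}{12\sqrt{1+\lambda}} .$$
Each $\omega_k$ is therefore halved at most $1+\log_2(\sqrt{1+1/\lambda}/\epsilon)$ times.

**No failure for large $\ell$.** Suppose that $\ell\ge\mathrm{OPT}(\gamma)+\epsilon$, and let $\xi^*$ be optimal in (2) for $C=1$. We show that $|w_k^*|\le\omega_k$ for all $k$ in every round. This holds initially.

If it holds in some round, then $\nu(\xi^*)^2\le\Phi(\xi^*)\le1$. Hence $F(c)\le\mathrm{OPT}(\gamma)+\epsilon/8$, and step 2 does not fail.

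Put $\delta=\xi^*-c$. Since $F(\xi^*)\le\ell$,
$$G(\delta)+Q(\delta)\le\Delta .$$
The midpoint $c+\delta/2$ has $\nu\le1$, so $G(\delta)/2+Q(\delta)/4\ge-\epsilon/8$. Thus
$$2G(\delta)+Q(\delta)\ge-\Delta .$$
These two inequalities and $Q\ge0$ imply $|G(\delta)|\le2\Delta$ and $Q(\delta)\le3\Delta$. Also $\nu(\delta)\le2$. Therefore $|\delta|_c^2\le4+3+4<16$, which means that $\xi^*\in c+8(E-c)$.

Since $E$ is symmetric about $c$, we have $\mu_k=|w_k(c)|+\max_{E-c}|w_k|$. It follows that $|w_k^*|\le8\mu_k$. A bound $\omega_k$ is halved only if it exceeds $16\mu_k$, so it remains valid. ∎

## D Proof of Theorem 3

Write $w_k(g)=m_k+\langle u_k,g\rangle$, so that $|m_k|+\|u_k\|=1$. After changing the sign of $w_k$ if necessary, we may assume $m_k\le0$.

Our output will satisfy $\|g\|\le1/2$. At such a point, every $k$ with $\|u_k\|<1/2$ has $|w_k(g)|\ge1/4$, so these indices contribute at most $16$ in total. From now on, $k$ ranges over the other indices, which have $1/2\le\|u_k\|\le1$. If there are none, we output $0$.

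### D.1 Scaling

We first compute vectors $f_j$ with $\sum_j\|f_j\|^2=1$ such that
$$\sigma_k^2:=\sum_j\langle u_k,f_j\rangle^2>0\quad\text{and}\quad\sum_k\frac{u_ku_k^\top}{\sigma_k^2}\preceq2d\,I . \tag{8}$$

Begin with $f_j=e_j/\sqrt n$ for $j\le n$. If (8) fails, Gaussian elimination yields a unit vector $f$ for which the numbers $t_k=\langle u_k,f\rangle^2/(2d\sigma_k^2)$ sum to more than $1$. Append $f/\sqrt{2d}$ to the list, and divide every vector in the list by $\sqrt{1+1/(2d)}$. This increases $\sum_k\log(\sigma_k^2/\|u_k\|^2)$ by at least
$$\sum_k\log(1+t_k)-d\log\big(1+\tfrac1{2d}\big)\ge\log2-\tfrac12>0 .$$
That sum is at least $-d\log n$ at the start and is never positive. So (8) holds after $O(d\log n)$ steps.

Put $\theta_k=1/(\sigma_k\sqrt{2d})$. From (8), $\sigma_k\le1$ and $\|u_k\|\ge1/2$, we get
$$\sum_k\theta_k^2u_ku_k^\top\preceq I,\qquad\frac1{\sqrt{2d}}\le\theta_k\le2 . \tag{9}$$

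### D.2 Local search

Define
$$b_k(g)=\|v_k(g)\|+d^{-1/2},\qquad \rho_k(g)=\theta_k\,(w_k(g))_++b_k(g),\qquad J(g)=\sum_k\rho_k(g)^2-36\|g\|^2 .$$

Let $v$ denote the maps $v_k$ stacked together. Its linear part is $g\mapsto\frac12(v(g)-v(-g))$, which has operator norm at most $1$. So $\|v(g)\|\le1+\|g\|$ for all $g$. Since $m_k\le0$, we also have $(w_k(g))_+\le|\langle u_k,g\rangle|$. By (9) and the triangle inequality,
$$\Big(\sum_k\rho_k(g)^2\Big)^{1/2}\le2+2\|g\| .$$
Consequently, $J(g)\ge0$ implies $\|g\|\le1/2$ and $J(g)\le9$.

Let $\mathcal S$ be the set of integer powers of $2$ in $[1/(1000d),\,23\sqrt d]$. It has $O(\log 2d)$ elements. Let $\mathcal Z$ be an explicit polynomial-size list of sign vectors $(\zeta_j)$ whose coordinates are unbiased and 4-wise independent under the uniform distribution on the list [1]. The *moves* are the vectors
$$\pm\frac{s\,u_k}{\|u_k\|^2}\qquad\text{and}\qquad\pm s\sum_j\zeta_jf_j,\qquad\text{for all }k,\ s\in\mathcal S,\ \zeta\in\mathcal Z .$$

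Start at $g=0$, where $J\ge0$. While some move increases $J$ by more than $\tau=(1000d)^{-2}$, make that move. The search stops within $9/\tau$ steps, at a point with $\|g\|\le1/2$. Below, $w_k$, $b_k$ and $\rho_k$ denote values at this point. In particular $|w_k|\le1$ and $d^{-1/2}\le b_k\le2$.

### D.3 The stopping condition

For real numbers $w$ and $t$,
$$\tfrac12\big[(w+t)_++(w-t)_+\big]-w_+=\tfrac12(|t|-|w|)_+ .$$
Let $\bar\rho_k$ be the average of $\rho_k(g+\delta)$ and $\rho_k(g-\delta)$. Since $b_k(\cdot)$ is convex,
$$\bar\rho_k-\rho_k\ge\tfrac12\theta_k\big(|\langle u_k,\delta\rangle|-|w_k|\big)_+ .$$
The average of the two squares $\rho_k(g\pm\delta)^2$ is at least $\bar\rho_k^2\ge\rho_k^2+2\rho_k(\bar\rho_k-\rho_k)$, and $\rho_k\ge b_k$. For a move $\delta$, both $J(g+\delta)$ and $J(g-\delta)$ are at most $J(g)+\tau$. Averaging these two inequalities gives
$$\sum_k\theta_kb_k\big(|\langle u_k,\delta\rangle|-|w_k|\big)_+\le36\|\delta\|^2+\tau . \tag{10}$$
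Note that $\tau\le s^2$ for every $s\in\mathcal S$.

### D.4 No single pole is close

Fix $k$, and take $\delta=su_k/\|u_k\|^2$ in (10). Then $\|\delta\|\le2s$, and keeping only the $k$-th term gives
$$\theta_kb_k(s-|w_k|)\le145s^2 .$$
We have $1/(\sqrt2\,d)\le\theta_kb_k\le4$, so $\mathcal S$ contains a value $s\in[\theta_kb_k/600,\ \theta_kb_k/300]$. For this value, $s-|w_k|\le s/2$. Hence
$$|w_k|\ge\frac{\theta_kb_k}{1200}>0 . \tag{11}$$

### D.5 Few poles are close at each scale

Take $\delta=s\sum_j\zeta_jf_j$ with $\zeta$ uniform in $\mathcal Z$. Then $\mathbb E\|\delta\|^2=s^2$. The variable $X=\langle u_k,\delta\rangle$ has $\mathbb EX^2=s^2\sigma_k^2$ and $\mathbb EX^4\le3s^4\sigma_k^4$. As in [4], Hölder's inequality gives
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{s\sigma_k}2 .$$

Put $a_k=|w_k|/\sigma_k$. Average (10) over $\zeta$, apply Jensen's inequality, and use $\theta_k\sigma_k=1/\sqrt{2d}$. The result is
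$$\sum_kb_k\Big(\frac s2-a_k\Big)_+\le37\sqrt{2d}\,s^2\qquad\text{for all }s\in\mathcal S. \tag{12}$$

Group the indices into classes $I_s=\{k:s/8<a_k\le s/4\}$, where $s$ is a power of $2$. By (9) and (11),
$$\frac1{1200\sqrt2\,d}\le|w_k|\le a_k\le\frac1{\sigma_k}\le2\sqrt{2d},$$
so every nonempty class has $s\in\mathcal S$. Inequality (12) gives $\sum_{k\in I_s}b_k\le148\sqrt{2d}\,s$, and therefore
$$\sum_{k\in I_s}\frac{b_k}{a_k}\le1184\sqrt{2d}. \tag{13}$$

### D.6 Combining the bounds

By (11),
$$\frac{\|v_k(g)\|^2}{w_k^2}\le\frac{b_k^2}{w_k^2}\le\frac{1200\,b_k}{\theta_k|w_k|}=1200\sqrt{2d}\;\frac{b_k}{a_k}.$$
By (13), each class contributes at most $1200\cdot1184\cdot2d$ to the sum. There are $O(\log 2d)$ classes, which proves the theorem. ∎

## E Proof of Theorem 4

Apply Proposition 2 with accuracy $\epsilon/2$, and bisect over $\ell\in[0,2]$. The value $\ell=2$ succeeds. After a success we lower the upper endpoint, and after a failure we raise the lower endpoint. The lower endpoint always stays below $\mathrm{OPT}(\gamma)+\epsilon/2$. After $O(\log(2/\epsilon))$ steps, we therefore have an ellipsoid $E$ on which $F\le\mathrm{OPT}(\gamma)+\epsilon$.

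Use a Cholesky factorization to write $E=\{c+Bg:\|g\|\le1\}$. As functions of $g$, the affine maps $w_k/\mu_k$ and $v_k/(24\mu_k)$ satisfy the hypotheses of Theorem 3. That theorem yields a point $\xi\in E$ with every $w_k\ne0$ and $\Phi(\xi)=O(d\log 2d)$.

Return $w$ and the matrix with columns $M_k=\gamma v_k/w_k$. Then
$$L(w,M)=F(\xi)\le\mathrm{OPT}(\gamma)+\epsilon,\qquad\|M\|_F=\gamma\sqrt{\Phi(\xi)}=O\big(\sqrt{d\log 2d}\big)\,\gamma .$$
∎
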